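\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\n}{{\mathbf n}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Staggered discontinuous Galerkin pressure matrices on uniform Cartesian grids: an elementary spectral analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The aim of this paper is to give a short proof of the spectral results of Dumbser, Fambri, Furci, Mazza, Serra-Capizzano and Tavelli on the pressure matrix of a staggered discontinuous Galerkin method, on uniform Cartesian grids with Dirichlet pressure conditions. They found its eigenvalue distribution in two dimensions. For quadratic elements they also showed that the symbol has a zero of order two, that the boundary correction is nonnegative definite, and that the condition number on an $n\times n$ grid is $O(n^2)$. Their argument uses block Toeplitz asymptotics, Generalized Locally Toeplitz sequences and numerical checks on $9\times9$ matrices.

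We observe that the one-dimensional discrete gradient splits into scalar two-point differences. All these results then follow from eigenvalue interlacing, Parseval's identity and the eigenvalues of one $2\times2$ integer matrix. With the Gantmacher--Krein theorem in place of that matrix, the same proof covers every fixed degree and dimension, and shows that the condition number has exact order $n^2$ when there are $n$ cells in each direction.
\end{abstract}

\section{Introduction}

A semi-implicit discretization of the incompressible Navier--Stokes equations requires the solution of a discrete Poisson problem for the pressure at each time step. In the discontinuous Galerkin (DG) schemes of \cite{TD,FD}, pressure and velocity are polynomials of the same degree $p$ on staggered cells. The pressure matrix $K_N$ is symmetric, and its spectrum governs the cost of the conjugate gradient method.

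This spectrum was studied in \cite{DFF} for uniform grids in dimension $k=2$. The main result of that paper is not displayed as a single theorem. It is developed in Sections 3.7, 3.9 and 3.10 of the arXiv version, and consists of the following assertions.
\begin{itemize}
\item For every $p$, $K_N$ is a block Toeplitz matrix $T_\n(f)$ plus a boundary term $E_\n$ of low rank, and its eigenvalues are distributed as those of the symbol $f$.
\item For $p=2$, the smallest eigenvalue of $f$ has a zero of order two at the origin. On an $n\times n$ grid, $\lambda_{\min}(T_\n(f))$ has order $n^{-2}$.
\item For $p=2$ on the same grid, $E_\n$ is nonnegative definite of rank $36n-36$. Hence the eigenvalues of $K_N$ and $T_\n(f)$ interlace, and $K_N$ has condition number $O(n^2)$.
\end{itemize}
In \cite{DFF} the first assertion comes from the block Szeg\H{o} theorem and the algebra of Generalized Locally Toeplitz (GLT) sequences. The second uses a numerical sampling of nine eigenvalue functions, a numerical evaluation of the Hessian of a $9\times9$ determinant, and a theorem on extreme eigenvalues of block Toeplitz matrices. The third uses a direct check that four $9\times9$ blocks are positive definite. We know of no other proof. The multigrid study \cite{DFFSS}, for example, quotes the order of the zero from \cite{DFF}.

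Our proof needs none of these theorems or checks. In one dimension the discrete gradient has the form $Ru_{j+1}-Lu_j$. In the Taylor basis $R$ and $L$ are given by a Beta integral, and for $p=2$ one reads off that $R^{-1}L$ has the eigenvalues $1$ and $-7\pm4\sqrt3$. Up to fixed changes of coordinates, the gradient therefore consists of three scalar differences $y_{j+1}-\mu y_j$. This gives a direct comparison with the finite difference Laplacian.

The steps around this observation are known. The factorization of the pressure matrix through the discrete gradient is in \cite{TD,FD}. The closest model for our argument is the work of Garoni, Serra-Capizzano and Sesana \cite{GSS} on continuous finite elements, where tensor products reduce the problem to comparing a univariate symbol with $2-2\cos\theta$. Deriving a distribution result from circulants and interlacing is classical; see \cite{Ty}. The use of total positivity, which we need only to go beyond \cite{DFF}, is borrowed from the theory of cardinal Hermite splines \cite{LS,KP}.

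Section \ref{sec:overview} recalls the scheme. Section \ref{sec:analysis} contains the theorem and its proof; the three assertions above are fully proved by the end of Subsection \ref{sub:boundary}. Section \ref{sec:data} compares our formulas with the data of \cite{DFF}, and Section \ref{sec:end} concludes.

\section{Overview}\label{sec:overview}

Let $\phi_0,\dots,\phi_p$ be a real basis of the polynomials of degree at most $p$ on the reference cell $[-\frac12,\frac12]$. The mass matrices of the two half cells and of the whole cell are
\[
(M_+)_{ij}=\int_0^{1/2}\phi_i\phi_j\,dx,\qquad (M_-)_{ij}=\int_{-1/2}^0\phi_i\phi_j\,dx,\qquad M=M_++M_- .
\]
All three are positive definite. A velocity cell joins the midpoints of two adjacent pressure cells. If the pressure has coefficient vectors $u_j,u_{j+1}$ in those cells, then its weak derivative on the velocity cell, jump included, is $Ru_{j+1}-Lu_j$, where \cite[(20), (31)]{FD}
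\begin{equation}\label{RL}
\begin{split}
R_{ij}&=\phi_i(0)\phi_j(-\tfrac12)+\int_0^{1/2}\phi_i(x)\phi_j'(x-\tfrac12)\,dx,\\
L_{ij}&=\phi_i(0)\phi_j(\tfrac12)-\int_{-1/2}^0\phi_i(x)\phi_j'(x+\tfrac12)\,dx .
\end{split}
\end{equation}
Integration by parts gives $L=R^T$.

Write $\|v\|_B^2=v^*Bv$. On $n\ge2$ cells with Dirichlet pressure conditions, the one-dimensional pressure matrix is the symmetric matrix $A_n$ defined by
\begin{equation}\label{An}
u^*A_nu=\|Ru_1\|^2_{M_+^{-1}}+\sum_{j=1}^{n-1}\|Ru_{j+1}-Lu_j\|^2_{M^{-1}}+\|Lu_n\|^2_{M_-^{-1}} .
\end{equation}
The first and last velocity cells are half cells, since the dual grid ends at the boundary of the domain. The boundary rows are not printed in \cite{DFF}, so we take this convention from \cite[Section 2.1]{FD} and \cite[Section 2.4]{TD}. Remark \ref{rem:closure} shows that the proof does not depend on the particular entries of these rows.

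On a uniform grid of $n_1\times\dots\times n_k$ cells, with the tensor product basis, the pressure matrix is
\begin{equation}\label{KN}
K_N=\sum_{r=1}^k a_r\,(I_{n_1}\otimes M)\otimes\dots\otimes A_{n_r}\otimes\dots\otimes(I_{n_k}\otimes M),
\end{equation}
where $A_{n_r}$ occupies the $r$th place and the unknowns are then renumbered cell by cell. The weights $a_r>0$ are proportional to $\Delta x_r^{-2}$. We remove their common scale and keep them fixed. The symbol printed in \cite{DFF} has $a_1=a_2=1$; see Appendix \ref{app}.

\section{Spectral analysis}\label{sec:analysis}

After fixing the notation, we treat in turn the spectral distribution, the zero of the symbol, and the boundary correction together with the conditioning.

\subsection{Problem setting}

Fix $k\ge1$, $p\ge0$, the basis and the weights. Positive constants $c,C$, and those implied by the two-sided estimate $\asymp$, depend on these data only. For $\n=(n_1,\dots,n_k)$ with all $n_r\ge2$, put
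\[
s=(p+1)^k,\qquad \hat n=\prod_r n_r,\qquad N=s\hat n,\qquad \gamma=s\Big(\hat n-\prod_r(n_r-2)\Big).
\]
Thus $\gamma$ counts the unknowns in the cells that touch the boundary, and $\gamma/N\le2\sum_r n_r^{-1}$. For a matrix $B$ of order $p+1$, let
\[
B^{[r]}=a_r\,M\otimes\dots\otimes B\otimes\dots\otimes M,
\]
with $B$ in the $r$th of $k$ places. The map $B\mapsto B^{[r]}$ is linear and preserves both nonnegative and positive definiteness. The symbol is
\begin{equation}\label{symbol}
f(\theta)=\sum_{r=1}^k h(\theta_r)^{[r]},\qquad h(t)=(R-e^{\ii t}L)^*M^{-1}(R-e^{\ii t}L).
\end{equation}

\subsection{Background and definitions}

Eigenvalues of Hermitian matrices are numbered increasingly, and $\mathcal N_A(t)$ is the number of eigenvalues of $A$ not exceeding $t$. We write $A\le B$ if $B-A$ is nonnegative definite, and $A<B$ if it is positive definite.

Let $g(\theta)=\sum_{\mathbf j}\hat g_{\mathbf j}e^{\ii\langle\mathbf j,\theta\rangle}$ be a Hermitian matrix-valued trigonometric polynomial. Its Toeplitz matrix $T_\n(g)=[\hat g_{\mathbf i-\mathbf j}]$ has blocks indexed by the cells, and
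\begin{equation}\label{parseval}
x^*T_\n(g)x=\frac1{(2\pi)^k}\int_{[-\pi,\pi]^k}x(\theta)^*g(\theta)x(\theta)\,d\theta,\qquad x(\theta)=\sum_{\mathbf j}x_{\mathbf j}e^{\ii\langle\mathbf j,\theta\rangle}.
\end{equation}
Its circulant is $C_\n(g)=\sum_{\mathbf j}Z_{n_1}^{j_1}\otimes\dots\otimes Z_{n_k}^{j_k}\otimes\hat g_{\mathbf j}$, where $Z_n$ is the cyclic shift. The discrete Fourier transform diagonalizes the shifts, so the eigenvalues of $C_\n(g)$ are those of the matrices
\begin{equation}\label{samples}
g(2\pi j_1/n_1,\dots,2\pi j_k/n_k),\qquad 0\le j_r<n_r .
\end{equation}

\begin{Definition}
Let $B_\n$ be Hermitian of order $N$, and let $G\subset\mathbb R^k$ be a cube. We write $\{B_\n\}\sim_\lambda(f,G)$ if, for every continuous $F$ with compact support in $\mathbb R$,
\[
\frac1N\tr F(B_\n)\longrightarrow\frac1{s|G|}\int_G\tr F(f(\theta))\,d\theta\qquad\text{as }\min_r n_r\to\infty .
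\]
\end{Definition}

We use two consequences of the min--max principle \cite[Section 4.3]{HJ}, for a Hermitian matrix $A$ of order $N$.
\begin{itemize}
\item (Cauchy) If $B$ is a principal submatrix of order $N-\gamma$, then $\mathcal N_B\le\mathcal N_A\le\mathcal N_B+\gamma$.
\item (Weyl) If $E\ge0$ has rank $\gamma$, then $\lambda_j(A)\le\lambda_j(A+E)\le\lambda_{j+\gamma}(A)$ for $1\le j\le N-\gamma$.
\end{itemize}

We can now state the result.

\begin{Theorem}\label{main}
Let $K_N$ and $f$ be given by \eqref{KN} and \eqref{symbol}, with $k$, $p$, the basis and the weights fixed, and with all $n_r\ge2$.
\begin{enumerate}
\item Both $\{K_N\}$ and $\{T_\n(f)\}$ are distributed as $(f,[-\pi,\pi]^k)$. For a Lagrange basis whose nodes are symmetric about the cell centre, they are also distributed as $(f,[0,\pi]^k)$.
\item $\lambda_1(f(\theta))\asymp|\theta|^2$ on $[-\pi,\pi]^k$. In particular, the origin is the only zero of $\lambda_1(f)$, and it has order two.
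\item $E_\n=K_N-T_\n(f)$ is block diagonal. Its blocks are positive definite on boundary cells and zero on the other cells. Thus $E_\n\ge0$ has rank $\gamma$, and
\[
\lambda_j(T_\n(f))\le\lambda_j(K_N)\le\lambda_{j+\gamma}(T_\n(f)),\qquad 1\le j\le N-\gamma .
\]
\item $\lambda_1(K_N)\asymp\lambda_1(T_\n(f))\asymp\sum_r n_r^{-2}$ and $\lambda_N(K_N)\asymp\lambda_N(T_\n(f))\asymp1$. If all $n_r=n$, both matrices have spectral condition number $\asymp n^2\asymp N^{2/k}$.
\end{enumerate}
\end{Theorem}

\subsection{The symbol and the spectral distribution}\label{sub:distribution}

We prove item 1. By \eqref{parseval} and Parseval's identity,
\begin{equation}\label{Tn}
u^*T_n(h)u=\sum_{j=0}^n\|Ru_{j+1}-Lu_j\|^2_{M^{-1}},\qquad u_0=u_{n+1}=0 .
\end{equation}
This is \eqref{An} with $M$ in place of $M_\pm$. Therefore
\begin{equation}\label{E1}
A_n-T_n(h)=\diag\big(R^T(M_+^{-1}-M^{-1})R,\ 0,\dots,0,\ L^T(M_-^{-1}-M^{-1})L\big).
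\end{equation}
Call the two end blocks $B_+$ and $B_-$. Replacing each $A_{n_r}$ by $T_{n_r}(h)$ in \eqref{KN} produces $T_\n(f)$. Hence $E_\n$ is block diagonal, and its block on the cell $\mathbf j$ is
\begin{equation}\label{Eblock}
\sum_{r:\,j_r=1}B_+^{[r]}+\sum_{r:\,j_r=n_r}B_-^{[r]} .
\end{equation}
In particular $E_\n$ has rank at most $\gamma$.

Only neighbouring cells are coupled, so $K_N$, $T_\n(f)$ and $C_\n(f)$ share the principal submatrix of order $N-\gamma$ that belongs to the interior cells. For $A=K_N$ or $A=T_\n(f)$, Cauchy interlacing gives
\begin{equation}\label{count}
|\mathcal N_A(t)-\mathcal N_{C_\n(f)}(t)|\le\gamma\qquad(t\in\mathbb R).
\end{equation}
If $F$ is $C^1$ with compact support, then $\tr F(A)=-\int F'\mathcal N_A\,dt$, and so
\[
\frac1N\big|\tr F(A)-\tr F(C_\n(f))\big|\le\frac\gamma N\int|F'|\,dt\longrightarrow0 .
\]
By \eqref{samples}, $N^{-1}\tr F(C_\n(f))$ is a Riemann sum for the mean of the continuous periodic function $s^{-1}\tr F(f)$. Uniform approximation extends the limit to all continuous $F$ with compact support.

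For symmetric nodes, the reflection $x\mapsto-x$ permutes the basis. Its permutation matrix $P=P^{-1}$ satisfies $PMP=M$ and $PRP=L$, whence $Ph(t)P=h(-t)$. Conjugation by $P$ in the $r$th factor thus changes the sign of $\theta_r$ in $f(\theta)$. So $\tr F(f)$ is even in each variable, and its mean can be taken over $[0,\pi]^k$. \qed

\begin{Remark}
Inequality \eqref{count} also bounds the outliers. Suppose that an interval contains the ranges of $m$ of the functions $\lambda_l(f)$ and misses the ranges of the others. Then it contains $m\hat n$ eigenvalues of $K_N$, with an error of at most $2\gamma$. On an $n\times n$ grid this error is $O(n)$.
\end{Remark}

\subsection{The zero of the symbol}\label{sub:zero}

The rest of the proof depends on the following lemma.

\begin{Lemma}\label{key}
The matrix $R$ is invertible. The matrix $W=R^{-1}L$ is diagonalizable, and its eigenvalues are real and different from $-1$.
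\end{Lemma}

\begin{proof}[Proof for $p=2$]
A change of basis replaces $R,L$ by $Q^TRQ,Q^TLQ$, and hence $W$ by $Q^{-1}WQ$. We may therefore take $\phi_j(x)=(2x)^j/j!$. From \eqref{RL}, $R_{0j}=R_{j0}=\phi_j(0)=\delta_{0j}$. For $i,j\ge1$, the substitution $y=2x$ gives
\[
R_{ij}=\int_0^1\frac{y^i}{i!}\,\frac{(y-1)^{j-1}}{(j-1)!}\,dy=\frac{(-1)^{j-1}}{(i+j)!}.
\]
Since $L=R^T$, we have in every degree
\begin{equation}\label{hankel}
R=1\oplus HS,\quad L=1\oplus SH,\qquad H=\Big[\frac1{(i+j)!}\Big]_{i,j=1}^p,\quad S=\diag(1,-1,1,\dots).
\end{equation}
For $p=2$,
\[
H=\begin{pmatrix}1/2&1/6\\1/6&1/24\end{pmatrix},\qquad
H^{-1}=\begin{pmatrix}-6&24\\24&-72\end{pmatrix},\qquad
W=1\oplus SH^{-1}SH=1\oplus\begin{pmatrix}-7&-2\\-24&-7\end{pmatrix}.
\]
The eigenvalues of $W$ are $1$ and $-7\pm4\sqrt3$.
\end{proof}

The other degrees are not needed for the results of \cite{DFF}; they are treated in Subsection \ref{sub:variations}.

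We now prove item 2. Write $W=V\diag(\mu_l)V^{-1}$, so that
\[
M^{-1/2}(R-e^{\ii t}L)=(M^{-1/2}RV)\,\diag(1-\mu_le^{\ii t})\,V^{-1}.
\]
The outer factors are invertible and do not depend on $t$. Since $\mu_l$ is real, taking an imaginary part gives
\[
|1-\mu_le^{\ii t}|=|e^{-\ii t/2}-\mu_le^{\ii t/2}|\ge|1+\mu_l|\,|\sin(t/2)| .
\]
No $\mu_l$ equals $-1$, so $h(t)\ge c\,(2-2\cos t)I$.

For the opposite bound, let $w$ be the coefficient vector of a constant polynomial, scaled to have length one. By \eqref{RL}, $Rw=Lw$, and hence $w^*h(t)w=(2-2\cos t)\|Rw\|^2_{M^{-1}}$. Put $\mathbf w=w^{\otimes k}$ and $\ell(\theta)=\sum_r(2-2\cos\theta_r)$. Summing over the directions in \eqref{symbol}, we obtain
\begin{equation}\label{compare}
f(\theta)\ge c\,\ell(\theta)I_s,\qquad \mathbf w^*f(\theta)\mathbf w\le C\,\ell(\theta).
\end{equation}
Thus $\lambda_1(f(\theta))\asymp\ell(\theta)\asymp|\theta|^2$ on $[-\pi,\pi]^k$. \qed

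\subsection{The boundary correction and the conditioning of $K_N$}\label{sub:boundary}

We prove items 3 and 4. Since $0<M_\pm<M$, we have $M_\pm^{-1}>M^{-1}$. The matrices $R$ and $L=R^T$ are invertible, so the blocks $B_\pm$ in \eqref{E1} are positive definite. Item 3 now follows from \eqref{Eblock} and Weyl's inequalities.

Choose $\rho\ge1$ with $M_\pm^{-1}\le\rho M^{-1}$. Comparison of \eqref{An} with \eqref{Tn} gives $T_n(h)\le A_n\le\rho T_n(h)$, and then \eqref{KN} gives
\begin{equation}\label{equiv}
T_\n(f)\le K_N\le\rho\,T_\n(f).
\end{equation}
It is therefore enough to prove item 4 for $T_\n(f)$. Its largest eigenvalue is at least that of its diagonal block $\hat f_{\mathbf 0}>0$, and by \eqref{parseval} it is at most $\max_\theta\|f(\theta)\|$.

For the smallest eigenvalue, insert \eqref{compare} into \eqref{parseval}. We use arbitrary $x$ for the lower bound and $x=y\otimes\mathbf w$ for the upper bound, and find
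\[
c\,\lambda_1(T_\n(\ell))\le\lambda_1(T_\n(f))\le C\,\lambda_1(T_\n(\ell)).
\]
Here $T_\n(\ell)$ is the finite difference Dirichlet Laplacian, the Kronecker sum of the matrices $\mathrm{tridiag}(-1,2,-1)$ of orders $n_r$. Its eigenvectors are products of discrete sines, and
\[
\lambda_1(T_\n(\ell))=\sum_{r=1}^k4\sin^2\frac{\pi}{2(n_r+1)}\asymp\sum_{r=1}^k n_r^{-2}.
\]
This proves item 4. \qed

\subsection{Further variations}\label{sub:variations}

The assumption $p=2$ was used only at the end of the proof of Lemma \ref{key}. To remove it, recall that a matrix is \emph{totally nonnegative} (TN) if all its minors are nonnegative. Nonnegative bidiagonal matrices are TN. Submatrices and limits of TN matrices are TN, and so are products, by the Cauchy--Binet formula. If $X$ is TN and invertible, then $SX^{-1}S$ is TN, by Jacobi's formula for the minors of an inverse. We also need the following classical result.

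\begin{Theorem}[Gantmacher and Krein {\cite[Chapter II]{GK}}]\label{GK}
If a square TN matrix is invertible and its entries directly above and below the diagonal are positive, then its eigenvalues are positive and simple.
\end{Theorem}

\begin{proof}[Proof of Lemma \ref{key} for every $p$]
For $p=0$, \eqref{hankel} gives $R=L=1$. Let $p\ge1$.

Suppose that $R$ annihilates the coefficients of a real polynomial $u$, and put $v(x)=u(x-\frac12)$. Then $\psi(0)v(0)+\int_0^{1/2}\psi v'\,dx=0$ for every $\psi$ of degree at most $p$. The choice $\psi=xv'$ gives $v'=0$, and then $\psi=1$ gives $v=0$. Hence $R$ and $H$ are invertible, and in the Taylor basis $W=1\oplus W_1$ with $W_1=SH^{-1}SH$.

Let $J$ be the reversal matrix of order $p$, and put $X=JH=[1/(p+1-i+j)!]$. If $U$ is the nilpotent upper shift of order $2p+1$, then $X$ is the submatrix of
\[
e^U=\lim_{m\to\infty}(I+U/m)^m
\]
in rows $1,\dots,p$ and columns $p+2,\dots,2p+1$. So $X$ is TN, and $Y=(SX^{-1}S)X$ is TN and invertible. All entries of $Y$ are positive, because those of $X$ are positive and $SX^{-1}S$ is nonnegative with no zero row. By Theorem \ref{GK}, $Y$ has $p$ distinct positive eigenvalues.

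From $JSJ=(-1)^{p-1}S$ we get $W_1=(-1)^{p-1}Y$, so $W$ is diagonalizable with real eigenvalues. Moreover $W_1^{-1}=SW_1S$. The eigenvalues of $Y$ other than $1$ therefore form pairs $\{\mu,1/\mu\}$, and $1$ is an eigenvalue of $Y$ exactly when $p$ is odd. If $p$ is even, $W_1=-Y$ does not have the eigenvalue $-1$. If $p$ is odd, $W_1=Y$ has only positive eigenvalues.
\end{proof}

Theorem \ref{main} is now proved in full.

\begin{Remark}[Periodic conditions]
The periodic pressure matrix is $C_\n(f)$. By \eqref{samples} and item 2, its nullity is that of $f(0)$. The terms of \eqref{symbol} are nonnegative definite, so $\ker f(0)$ is the intersection of their kernels, namely $(\ker(I-W))^{\otimes k}$. By the last proof, the nullity is $1$ for even $p$ and $2^k$ for odd $p$. The rank-one correction of $C_\n(f)$, used as a preconditioner for $p=2$ in \cite[Section 4.3]{DFF}, is thus singular in every odd degree. A related degeneracy of local DG methods on midpoint-staggered meshes is studied in \cite{DYC,CY}.
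\end{Remark}

\begin{Remark}[Other boundary rows]\label{rem:closure}
The only property of $M_\pm$ that we used is $0<M_\pm<M$. Since $R$ and $L$ are invertible, every pair of real positive definite end blocks $B_\pm$ in \eqref{E1} arises from such matrices. Theorem \ref{main} therefore holds for any fixed choice of them.
\end{Remark}

\section{Comparison with the published data}\label{sec:data}

Nothing in this section is needed for Theorem \ref{main}. Take $k=p=2$, $a_1=a_2=1$, $n_1=n_2=n$, and the Lagrange basis at $-\frac12,0,\frac12$. Then $\gamma=9(n^2-(n-2)^2)=36n-36$, which is the rank found in \cite{DFF}.

The Hessian evaluated numerically there can also be found exactly. The eigenvalues $\nu_1(t)\le\nu_2(t)\le\nu_3(t)$ of $M^{-1}h(t)$ do not depend on the basis. In the basis $1,\ 2x,\ 2x^2-\frac16$, direct integration and \eqref{hankel} give
\[
M=\diag(1,\tfrac13,\tfrac1{45}),\qquad \det R=\tfrac1{144},\qquad R-L=0\oplus\tfrac13\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
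\]
Hence $M^{-1}h(0)=\diag(0,15,15)$. Since $\det(I-zW)=(1-z)(1+14z+z^2)$,
\[
\nu_1(t)\nu_2(t)\nu_3(t)=\big(\tfrac{135}{144}\big)^2(2-2\cos t)(14+2\cos t)^2=225\,t^2+O(t^4),
\]
and so $\nu_1(t)=t^2+o(t^2)$. The eigenvalues of $(M\otimes M)^{-1}f(\theta)$ are the sums $\nu_i(\theta_1)+\nu_j(\theta_2)$. In the Lagrange basis $\det M=1/135$, so
\[
\det f(\theta)=\frac{15^4\,30^4}{135^6}|\theta|^2+o(|\theta|^2)=\frac{400}{59049}|\theta|^2+o(|\theta|^2).
\]
The Hessian at the origin is thus $\frac{800}{59049}I\approx0.01354807\,I$. The value $\frac{53}{3912}\approx0.01354806$ reported in \cite{DFF} is a close rational approximation.

\section{Conclusions}\label{sec:end}

On uniform Cartesian grids, the spectral distribution of the staggered DG pressure matrix follows from interlacing with a circulant. The boundary correction is nonnegative because a half cell has a smaller mass matrix than a whole cell. The zero of the symbol and the conditioning are controlled by the single matrix $R^{-1}L$. This recovers the results of \cite{DFF} listed in the introduction, and extends them to every fixed degree and dimension.

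We have not certified the numerical observations of \cite[Section 3.8]{DFF}, such as the decimal endpoints of the eigenvalue bands and the gaps between them; the proof does not use them. The dependence of the constants on $p$, and the case of nonuniform grids, are also left open here.

\appendix
\section{The symbol for $k=2$ and $p=2$}\label{app}

We record the matrices that identify \eqref{symbol} with the symbol of \cite{DFF}. In the Lagrange basis $2x^2-x,\ 1-4x^2,\ 2x^2+x$,
\[
M=\frac1{30}\begin{pmatrix}4&2&-1\\2&16&2\\-1&2&4\end{pmatrix},\qquad
R=L^T=\frac1{12}\begin{pmatrix}1&-1&0\\3&10&-1\\-4&3&1\end{pmatrix}.
\]
The Fourier coefficients $\hat h_0=R^TM^{-1}R+L^TM^{-1}L$ and $\hat h_{-1}=\hat h_1^T=-L^TM^{-1}R$ are
\[
\hat h_0=\frac1{96}\begin{pmatrix}127&-2&-65\\-2&316&-2\\-65&-2&127\end{pmatrix},\qquad
\hat h_{-1}=\frac1{192}\begin{pmatrix}25&46&-11\\-170&-188&46\\-35&-170&25\end{pmatrix}.
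\]
The three $9\times9$ matrices in \cite[Appendix A]{DFF} are then
\[
\hat f_{(0,0)}=\hat h_0\otimes M+M\otimes\hat h_0,\qquad \hat f_{(-1,0)}=\hat h_{-1}\otimes M,\qquad \hat f_{(0,-1)}=M\otimes\hat h_{-1}.
\]

\end{document}
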